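# A Tipping Point in the Dynamic Pricing of Complements: The Large-Market Limit of a Linear Duopoly with One Perishable Stock

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the large-market limit of the stochastic pricing game of Gallego and Hu (2014) for two imperfect complements. Demand is stationary and linear, one firm holds a finite perishable stock, the other has unlimited supply, and prices have no floor. The equations for a Markovian equilibrium have a unique solution. We prove that it converges to an explicit limit, with a revenue error of $O(\ln^2 k)$ at scale $k$. The limit has a tipping point. Below a critical stock level, the owner sells out, its inventory eventually follows a power law, and its price climbs to the choke price. Between this level and a higher threshold, both firms mark down and a positive fraction of the stock perishes. The critical level is strictly below unconstrained demand, and is an arbitrarily small fraction of it when complementarity is strong. The constant prices of the open-loop deterministic game arise only at the critical level and from the higher threshold on.

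*Keywords:* revenue management; complementary products; stochastic game; fluid limit; feedback strategy; conservation laws

## 1. Introduction

Perishable capacity is often consumed together with something that another firm sells. Flights are used with ground transport, and event tickets with meals. When the capacity runs out, the second firm loses customers. It therefore has a stake in a stock that it does not own, and its price affects how fast that stock is sold.

Gallego and Hu (2014) give a model of revenue management (RM) under competition that admits complements, and they measure such stakes by shadow prices. In an open-loop equilibrium of their deterministic game, shadow prices stay constant until a stockout and vanish if stock is left over. Under stationary demand, scarce stock is thus sold out at constant prices. They use these solutions to construct approximate equilibria of the stochastic game. This leaves open what the *exact* equilibrium does. If the seller of a complement watches the stock and reacts to it, does a large market still sell out its scarce stock, and at what prices?

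We answer this question for a duopoly with stationary linear demand. One firm, the *owner*, has a finite stock. The other, the *partner*, sells an imperfect complement in unlimited supply. Prices are net of unit costs and have no floor.

Our first contribution is a convergence theorem. We identify the limit of the exact Markovian equilibrium for all stock levels and all parameters of the model. Revenues are within $O(\ln^2k)$ of their limiting values at scale $k$, and the inventory and price paths converge. The limit is a feedback equilibrium of the deterministic game. We do not assume that the interaction between the firms is weak.

Our second contribution is a description of the limit. Let $q^\circ$ be the owner's equilibrium sales rate when there is no stock constraint. There are explicit thresholds $q^*<q^\circ<y_3$ for the initial stock per unit of time.

- Below $q^*$, the owner front-loads its sales and sells out. Its price rises while the partner's falls.
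- Between $q^*$ and $y_3$, both prices fall and a positive fraction of the stock is never sold.
- At $q^*$, and from $y_3$ on, prices are constant.

Hence stock between $q^*$ and $q^\circ$ is scarce and yet partly wasted. Stock between $q^\circ$ and $y_3$ covers unconstrained demand and yet lowers both firms' revenues at first order. The ratio $q^*/q^\circ$ tends to zero as the products approach perfect complements.

### 1.1. Literature Review

For a single seller, Gallego and van Ryzin (1994) show that the deterministic problem gives the optimal revenue to first order. Gallego and Hu (2014) is the closest work to ours. We use their stochastic game and their treatment of stockouts. Their asymptotic statements concern the incentive to deviate from a heuristic, whereas ours concern the solution of their equilibrium equations.

Exact equilibria have mainly been studied for substitutes. Dudey (1992) and Martínez-de-Albéniz and Talluri (2011) solve games with a homogeneous product. For differentiated products, Lin and Sibdari (2009) prove existence. Betancourt et al. (2024) give conditions for existence and uniqueness, derive differential equations in the continuous-time limit, and analyze the effects of own and rival scarcity. Their limit shortens the period while holding inventories fixed. Aydin et al. (2025) study a mean field version with many sellers. On the side of complements, Wright et al. (2010) model an airline alliance as a Markov game in order to compare transfer pricing schemes. We know of no earlier result that identifies the large-market limit of the exact pricing equilibrium for complements.

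In differential games, Harris et al. (2010) and Ledvina and Sircar (2011) study feedback equilibria with exhaustible capacity and no deadline. Bressan and Shen (2004a, b) relate feedback equilibria in one state variable to systems of conservation laws. They construct equilibria of small total variation in the hyperbolic case and show that the equations are often ill posed otherwise. We borrow this viewpoint.

Our equilibrium equations turn out to be a semidiscrete upwind scheme for two conservation laws. Bianchini (2003) proves convergence of this scheme for strictly hyperbolic systems with data of small total variation. That theorem does not apply here, because the data are large and the two wave speeds coincide at a stockout. Compactness methods treat large data for some special systems (Chen and Kan 1995, Koley and Risebro 2012), and rates for scalar rarefaction waves go back to Harabetian (1988). Our proof draws on the convexity of Riemann invariants (Chueh et al. 1977), on entropy variables (Tadmor 1987), and on a logarithmic entropy familiar from cross-diffusion models (Jüngel 2016).

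## 2. The Model

The horizon is $[0,T]$, elapsed time is $t$, and remaining time is $s=T-t$. We write $x^+=\max\{x,0\}$. The letter $K$ denotes a constant that may change from line to line. It depends only on the demand parameters, except in §4, where it may also depend on $C$ and $T$.

### 2.1. Assumptions

**Assumption 1 (Demand).** *Sales of product $i\in\{1,2\}$ arrive with intensity*
$$d_i(p)=(\alpha_i-p_i)+\gamma(\alpha_j-p_j),\qquad j\ne i,\tag{1}$$
*where $\alpha_1,\alpha_2>0$ and $0<\gamma<1$. Firm $i$ may post any real price with $d_i(p)\ge0$.*

**Assumption 2 (Supply and Information).** *Firm 1, the owner, has a finite stock with no replenishment and no salvage value. Firm 2, the partner, has unlimited supply. Both observe the stock. After a stockout, product 1 is at its choke price.*

After a stockout the partner faces the demand $(1-\gamma^2)(\alpha_2-p_2)$. It charges $\alpha_2/2$ and earns at the rate $\pi_0=(1-\gamma^2)\alpha_2^2/4$.

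The symmetric slopes in (1) are a normalization. Suppose $d_i=b_i(\alpha_i-p_i)+c_i(\alpha_j-p_j)$, with positive coefficients and $c_1c_2<b_1b_2$. Rescaling the two prices and the partner's quantity gives (1) with $\gamma^2=c_1c_2/(b_1b_2)$.

### 2.2. The Stochastic Game

Let $V_i(s,n)$ be firm $i$'s expected revenue with time $s$ and stock $n$ remaining. Its shadow price for the stock is $\mu_i(s,n)=V_i(s,n)-V_i(s,n-1)$. By a *Markovian equilibrium* we mean prices $p(s,n)$ and values that solve the Hamilton–Jacobi–Bellman equations
$$\partial_sV_i(s,n)=\max_{p_i:\,d_i(p)\ge0}\{p_id_i(p)-\mu_i(s,n)\,d_1(p)\},\qquad n\ge1,\ i=1,2,\tag{2}$$
with both maxima attained at $p(s,n)$. The boundary conditions are $V_i(0,n)=0$, $V_1(s,0)=0$, and $V_2(s,0)=\pi_0s$. The usual verification argument shows that such prices form an equilibrium from every state (Gallego and Hu 2014, Proposition 9).

For given $\mu=(\mu_1,\mu_2)$, we call the game on the right of (2) the *one-shot game*. Let $p^\circ$ be its equilibrium at $\mu=0$, and let $q^\circ=d_1(p^\circ)$.

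### 2.3. The Differential Game

In the deterministic game the stock obeys $\dot x=-d_1(p)$ with $x(0)=C$. Gallego and Hu (2014, Proposition 2 and Corollary 1) give two properties of an open-loop Nash equilibrium (OLNE). Under stationary demand, prices are constant until a stockout. If stock remains at time $T$, both shadow prices are zero. An OLNE therefore sells out whenever $C<q^\circ T$. When $C\ge q^\circ T$, posting $p^\circ$ throughout is an OLNE. These properties serve as our benchmark and are not used in the proofs.

## 3. Equilibrium

We first solve the equilibrium equations, then construct the limit, and then state the convergence result. All proofs are in the appendix.

### 3.1. Existence and Uniqueness

Put $h=1/(1-\gamma^2)>1$. Let $P=\alpha_1+\gamma\alpha_2/2$, which is the owner's choke price after a stockout. We describe a price pair by $z=(q,e)$, where $q$ is the owner's sales rate and $e$ is its discount from $P$. Define
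$$\begin{aligned}\hat p_1(z)&=P-e,&\hat p_2(z)&=\frac{\alpha_2}2+\frac{e-q}{\gamma},\\ \hat\mu_1(z)&=P-q-e,&\hat\mu_2(z)&=\frac{\gamma\alpha_2}2+\frac{(h+1)e-2hq}{h-1},\\ H_1(z)&=q^2,&H_2(z)&=\pi_0+\frac{hq^2-e^2}{h-1}.\end{aligned}\tag{3}$$
The point $z=0$ gives the prices and revenue rates after a stockout. The solution $z^\circ=(q^\circ,e^\circ)$ of $\hat\mu(z)=0$ is
$$q^\circ=\frac{(h+1)\alpha_1+h\gamma\alpha_2}{3h+1},\qquad e^\circ=\frac{2h\alpha_1+(h+1)\gamma\alpha_2/2}{3h+1}.$$

The cubic
$$\chi(r)=r^3+r^2-(2h+1)r+h$$
takes the values $h$, $-1/8$, $-\sqrt h(\sqrt h-1)^2$, and $h^2(h-1)$ at $r=0$, $1/2$, $\sqrt h$, and $h$. Its two positive roots therefore satisfy $0<r_0<1/2$ and $\sqrt h<r_1<h$. Write $r=e/q$ and define the cone
$$\Omega=\{z:\ q>0,\ r_0<r<r_1\}.$$
The ratio $r^\circ=e^\circ/q^\circ$ lies between $(h+1)/(2h)>1/2$ and $2h/(h+1)<\sqrt h$. Hence $z^\circ\in\Omega$. This is where complementarity matters.

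**Lemma 1 (One-Shot Game).** *For every $\mu\in\mathbb R^2$ the one-shot game has a unique equilibrium, which is Lipschitz in $\mu$. If $\mu=\hat\mu(z)$ with $z$ in the closure of $\Omega$, then the equilibrium is $\hat p(z)$, the owner sells at rate $q$, and the payoffs are $H(z)$.*

**Proposition 1 (Existence and Uniqueness).** *Under Assumptions 1 and 2, equations (2) have exactly one solution. Its prices are $p(s,n)=\hat p(z_n(s))$, where $z_0=0$ and, for $n\ge1$, $z_n(s)\in\Omega$ solves*
$$Az_n'=\phi(z_{n-1})-\phi(z_n),\quad z_n(0)=z^\circ,\qquad A=\begin{pmatrix}1&1\\-h&2h+1\end{pmatrix},\quad\phi(z)=\begin{pmatrix}q^2\\e^2\end{pmatrix}.\tag{4}$$

### 3.2. Characterization of the Limit

System (4) carries the effect of a stockout to higher stock levels through two waves. For $r\in(r_0,r_1]$, let $m(r)<M(r)$ be the roots in $x$ of
$$rx^2+(r-2h-1)x+h=0.\tag{5}$$
The left side equals $\chi(r)$ at $x=r$. Hence $0<m<r<M$ for $r<r_1$, while $m(r_1)=h/r_1^2$ and $M(r_1)=r_1$. The roots are simple and thus analytic in $r$, with
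$$m'=\frac{m(1+m)}{r(M-m)}>0,\qquad M'=-\frac{M(1+M)}{r(M-m)}<0.\tag{6}$$
In particular, $m<1<r_1\le M$.

The *slow* and *fast* wave speeds are $\lambda(z)=2q/(1+M)$ and $\Lambda(z)=2q/(1+m)$. The associated Riemann invariants are
$$R(z)=\Big(\frac q{q^\circ}\Big)^2\exp\int_{r^\circ}^r\frac{2\,dx}{x-m(x)},\qquad S(z)=\Big(\frac q{q^\circ}\Big)^2\exp\int_{r^\circ}^r\frac{2\,dx}{x-M(x)}.$$
On the ray $r=r_1$, the function $R$ is finite and positive, and $S=0$. We set $R(0)=S(0)=0$.

**Lemma 2 (Wave Speeds).**

(i) *Along a level curve of $R$, we have $de/dq=m$, $dr/dq<0$, $d\Lambda/dq>0$, and $d\lambda/dq\ge0$.*

(ii) *Along a level curve of $S$ in $\Omega$, we have $de/dq=M$, $dr/dq>0$, and $d\Lambda/dq>0$.*

The curve $R=1$ joins $z^\circ$ to the point $q^*(1,r_1)$, where
$$q^*=q^\circ\exp\Big(-\int_{r^\circ}^{r_1}\frac{dx}{x-m(x)}\Big).\tag{7}$$
Define
$$y_1=\frac{2q^*}{1+r_1},\qquad y_2=\frac{2q^*}{1+h/r_1^2},\qquad y_3=\frac{2q^\circ}{1+m(r^\circ)}.$$
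Along this curve $\Lambda$ increases from $y_2$ to $y_3$. Thus $y_1<q^*<y_2<y_3$ and $q^*<q^\circ<y_3$.

**Definition 1 (Limit Profile).** For a stock of $y\ge0$ per unit of remaining time, let
$$\bar z(y)=(\bar q(y),\bar e(y))=\begin{cases}\tfrac12(1+r_1)\,y\,(1,r_1),&0\le y\le y_1,\\ q^*(1,r_1),&y_1\le y\le y_2,\\ \text{the point with }R=1\text{ and }\Lambda=y,&y_2\le y\le y_3,\\ z^\circ,&y\ge y_3.\end{cases}$$
The limit prices are $\bar p(y)=\hat p(\bar z(y))$. The limit revenues per unit of time are $v_i(y)=H_i(\bar z(y))+y\,\hat\mu_i(\bar z(y))$.

By Lemma 2, $\bar z$ is Lipschitz, and it is analytic on $[y_2,y_3]$. Both of its components are nondecreasing.

### 3.3. Convergence

The next proposition is our main result.

**Proposition 2 (Limit of the Exact Equilibrium).** *Under Assumptions 1 and 2, there is a constant $K$ such that for all $s\ge2$:*

(i) *(Prices).* $\displaystyle\sum_{n\ge1}|p(s,n)-\bar p(n/s)|\le K\ln^2s$;

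(ii) *(Revenues).* $\displaystyle\sup_{n\ge0}|V_i(s,n)-s\,v_i(n/s)|\le K\ln^2s$ *for $i=1,2$;*

(iii) *(Uniformity in the Stock).* $\displaystyle\int_0^s\sup_{n\ge0}|p(\tau,n)-\bar p(n/\tau)|^3\,d\tau\le K\ln^5s$.

For a single seller, one can bound the value above by the deterministic problem and below by a heuristic. That argument does not carry over, because each firm faces the unknown equilibrium strategy of the other. We show instead that $R$ satisfies a differential inequality in one direction and $S$ satisfies one in the opposite direction. This gives one-sided bounds on $z_n$. The sum of the $z_n-z^\circ$ is known exactly from (4), so the one-sided bounds must be nearly tight. An entropy identity then gives (iii), which we need because the inventory process visits only one stock level at a time.

**Corollary 1 (Feedback Equilibrium).** *The strategies $\bar p(x/(T-t))$ form a feedback Nash equilibrium of the differential game, with values $s\,v_i(x/s)$ and shadow prices $\hat\mu_i(\bar z(x/s))$.*

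## 4. Equilibrium Paths in Large Markets

### 4.1. Convergence of Paths

Fix $C,T>0$. The $k$th game has demand $kd(p)$, horizon $T$, and initial stock $\lfloor kC\rfloor$. Let $N^k(t)$ and $p^k(t)$ be its equilibrium stock and prices. Let $x$ solve
$$\dot x(t)=-\bar q\big(x(t)/(T-t)\big),\qquad x(0)=C.\tag{8}$$

**Proposition 3 (Limit Path).** *Under Assumptions 1 and 2, firm $i$'s expected equilibrium revenue in the $k$th game is $kTv_i(C/T)+O(\ln^2k)$. Moreover, as $k\to\infty$,*
$$\mathbb E\sup_{t\le T}\Big|\frac{N^k(t)}k-x(t)\Big|=O\big(k^{-1/3}\ln^{5/3}k\big),\qquad\mathbb E\int_0^T\Big|p^k(t)-\bar p\Big(\frac{x(t)}{T-t}\Big)\Big|\,dt\to0.$$

### 4.2. The Tipping Point

**Proposition 4 (Tipping Point).** *Under Assumptions 1 and 2, the limit path has positive prices and takes one of four forms.*

(i) *(Markup). If $C/T<q^*$, prices are constant until a time $t_1<T$, where $t_1=0$ if $C/T\le y_1$. Afterwards*
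$$x(t)=x(t_1)\Big(\frac{T-t}{T-t_1}\Big)^{(1+r_1)/2},$$
*the owner's price rises strictly to $P$, and the partner's price falls strictly to $\alpha_2/2$.*

(ii) *(Critical Stock). If $C/T=q^*$, prices are constant and $x(T)=0$.*

(iii) *(Markdown). If $q^*<C/T<y_3$, there are times $0\le t_2<t_3<T$ such that both prices are constant on $[0,t_2]$, fall strictly on $[t_2,t_3]$, and equal $p^\circ$ afterwards. Both shadow prices are positive before $t_3$, and*
$$x(T)=(y_3-q^\circ)(T-t_3)>0.$$

(iv) *(Ample Stock). If $C/T\ge y_3$, prices equal $p^\circ$ throughout.*

*In addition, $v_i(y)<p_i^\circ d_i(p^\circ)$ for both firms and all $y<y_3$, and*
$$q^*<2\sqrt{1-\gamma^2}\;q^\circ.$$

The partner's reaction suggests an interpretation. For $y<y_1$, the partner's price increases with the stock. The owner can push that price down by running down the stock, so it sells early. For $y_2<y<y_3$, the partner keeps its price high to ration a stock that it values, and it rations less when there is more stock. The owner now lowers the partner's price by holding stock back, and some of that stock is never sold.

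Comparison with §2.3 gives three observations.

**Observation 1.** Unless $C/T=q^*$ or $C/T\ge y_3$, the limit prices move while stock remains. No constant shadow prices reproduce the limit path.

**Observation 2.** Complementary slackness fails in the limit. For $q^*<C/T<q^\circ$, every OLNE sells out, whereas the exact equilibrium leaves a number of units of order $k$ unsold. For any fixed value of $C/(q^\circ T)$ in $(0,1)$, this happens once $\gamma$ is close enough to 1.

**Observation 3.** For $q^\circ\le C/T<y_3$, the stock covers unconstrained demand. Both firms nevertheless lose revenue of order $k$ relative to the OLNE that posts $p^\circ$.

**Example 1 (Size of the Effects).** Let $\alpha_1=\alpha_2$ and $\gamma^2=0.7$. Then $h=10/3$ and $r_1=2$, so a small stock follows $x(t)=C(1-t/T)^{3/2}$. Numerical evaluation of (7) and (8) gives
$$y_1\approx0.27q^\circ,\qquad q^*\approx0.40q^\circ,\qquad y_2\approx0.44q^\circ,\qquad y_3\approx1.27q^\circ.$$
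A stock that covers only half of unconstrained demand does not sell out. Of a stock that covers it exactly, about 8% perishes.

## 5. Conclusion

For a linear duopoly of complements with one finite stock, the exact equilibrium has an explicit large-market limit. Stationary demand alone then produces markups, markdowns, and unsold scarce stock. The limit prices depend only on the stock per unit of remaining time and can be computed from a cubic and one integral.

The proof does not cover substitutes, nonlinear demand, or two finite stocks. Although the limit prices are positive, we have not shown that the equilibrium prices are nonnegative in every state, which is why Assumption 1 has no price floor. We do not claim that the rates are sharp.

## Appendix. Proofs

**Proof of Lemma 1.** Each payoff is strictly concave in the firm's own price. With $\ell_i=\alpha_i+\gamma(\alpha_j-p_j)$, the best responses are
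$$\min\{(\ell_1+\mu_1)/2,\ \ell_1\}\quad\text{and}\quad\min\{(\ell_2+\gamma\mu_2)/2,\ \ell_2\}.$$
They define a contraction of modulus $\gamma$ that is Lipschitz in $\mu$. This proves the first claim.

Substitution gives $d_1(\hat p(z))=q$ and $d_2(\hat p(z))=h^{-1}[\alpha_2/2+(hq-e)/\gamma]$. The latter is positive because $e\le r_1q\le hq$. The first-order conditions $\mu_1=p_1-d_1$ and $\gamma\mu_2=p_2-d_2$ hold at $\mu=\hat\mu(z)$. The owner's payoff is $(p_1-\mu_1)q=q^2$. Since $d_2=(\alpha_2-p_2)/h+\gamma q$, the partner's payoff is
$$\frac{p_2(\alpha_2-p_2)}h+(\gamma p_2-\mu_2)q=\pi_0+\frac{-(e-q)^2+q\,[(h+1)q-2e]}{h-1}=H_2(z).\qquad\square$$

**Proof of Proposition 1.** By Lemma 1, (2) is a triangular system of differential equations with a locally Lipschitz right side. It thus has at most one solution. We construct one.

*Step 1. Coordinates.* Let $a=e-r_0q$, $b=r_1q-e$, and $u=(a,b)$. Then $\Omega=\{a>0,\ b>0\}$. We regard functions of $z$ as functions of $u$, and conversely. Because $\chi(r_i)=0$,
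$$(-r_i^2,\,1)A=\frac{h+r_i^2}{r_i}(-r_i,\,1),\qquad i=0,1.$$
Hence (4) is equivalent to $u_n'=f(u_{n-1})-f(u_n)$, where
$$f(u)=\Big(a\,\frac{r_0(e+r_0q)}{h+r_0^2},\ b\,\frac{r_1(e+r_1q)}{h+r_1^2}\Big)=\big(a(c_{11}a+c_{12}b),\ b(c_{21}a+c_{22}b)\big).$$
All $c_{ij}$ are positive, since $q$ and $e$ are positive combinations of $a$ and $b$.

The system is locally Lipschitz on the sequences with $(u_n-u^\circ)_{n\ge1}\in\ell^1$, so it has a local solution there. By induction on $n$, the inflow $f(u_{n-1})$ is nonnegative, and therefore $a_n,b_n>0$. On compact time intervals, $u_n\to u^\circ$ uniformly as $n\to\infty$. Summing over $n$ gives
$$\sum_{n\ge1}(u_n(s)-u^\circ)=-s\,f(u^\circ).\tag{9}$$

*Step 2. Entropy.* Let $j(x)=x\ln x-x$, and define
$$\eta=c_{21}j(a)+c_{12}j(b),\qquad\psi=\tfrac12c_{21}c_{11}a^2+c_{12}c_{21}ab+\tfrac12c_{12}c_{22}b^2.$$
Put $\nu=\nabla_u\eta=(c_{21}\ln a,\ c_{12}\ln b)$ and $Q=\nu\cdot f-\psi$. Then $\nabla_\nu\psi=f$. Both $\eta$ and $Q$ extend continuously to $a,b\ge0$, with $Q(0)=0$. Writing a subscript $n$ for evaluation at $u_n$, we obtain
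$$\eta_n'=Q_{n-1}-Q_n-D_n,$$
where $D_1=\psi_1$ and $D_n=\psi_n-\psi_{n-1}-f_{n-1}\cdot(\nu_n-\nu_{n-1})$ for $n\ge2$.

Each of the three terms $w$ of $\psi$ contributes
$$w_n-w_{n-1}-w_{n-1}\ln(w_n/w_{n-1})\ge(\sqrt{w_n}-\sqrt{w_{n-1}})^2$$
to $D_n$, because $\ln x\le2(\sqrt x-1)$. Thus $D_n\ge|u_n-u_{n-1}|^2/K$ for all $n\ge1$. With $D=\sum_nD_n$, summation gives
$$\sum_{n\ge1}(\eta_n(s)-\eta(u^\circ))=-s\,Q(u^\circ)-\int_0^sD(\tau)\,d\tau.\tag{10}$$

*Step 3. Global existence.* By (9) and (10),
$$\sum_{n\ge1}\big[\eta_n-\eta(u^\circ)-\nu(u^\circ)\cdot(u_n-u^\circ)\big]\le s\,\psi(u^\circ).$$
Every summand is nonnegative and tends to infinity with $|u_n|$. Hence $\sup_n|u_n|$ is bounded on bounded time intervals. Gronwall's inequality then bounds $\sum_n|u_n-u^\circ|$ on such intervals, so the solution is global.

*Step 4. Values.* From (3),
$$\hat\mu(z)=\hat\mu(0)-BAz,\qquad H(z)=H(0)+B\phi(z),\qquad B=\begin{pmatrix}1&0\\ \frac h{h-1}&-\frac1{h-1}\end{pmatrix}.\tag{11}$$
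Define
$$V(s,n)=sH(0)+\sum_{l=1}^n\hat\mu(z_l(s)).\tag{12}$$
The boundary conditions hold, the shadow prices are $\hat\mu(z_n)$, and (4) and (11) give $\partial_sV(s,n)=H(z_n)$. By Lemma 1, $V$ solves (2). $\square$

**Proof of Lemma 2.** Along a level curve of $R$ we have $dr/d\ln q=m-r<0$, which means $de/dq=m$. By (6),
$$\frac{d\ln\Lambda}{d\ln q}=1+\frac{m(r-m)}{r(M-m)}>0,\qquad\frac{d\ln\lambda}{d\ln q}=\frac{m(M-r)}{r(M-m)}\ge0.$$
Along a level curve of $S$ we have $dr/d\ln q=M-r>0$, which means $de/dq=M$. There
$$\frac{d\ln\Lambda}{d\ln q}=\frac{M(r-m)}{r(M-m)}>0.\qquad\square$$

**Proof of Proposition 2.** The proof of Proposition 1 covers bounded $s$, so it suffices to prove the estimates for large $s$. Write $\bar u=(\bar a,\bar b)$ for the profile in the coordinates $u$. Note that $\bar b=0$ on $[0,y_2]$.

*Step 1. Differential inequalities and total mass.* If $x$ is a root of (5), then $A(1,x)^{\mathrm T}=(1+x)(1,rx)^{\mathrm T}$. Therefore
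$$\nabla\phi(z)\,(1,x)^{\mathrm T}=\frac{2q}{1+x}\,A(1,x)^{\mathrm T}.\tag{13}$$
So the matrix $J=\nabla\phi(z)A^{-1}$ has the eigenvector $(1,rm)$ with eigenvalue $\Lambda$, and the eigenvector $(1,rM)$ with eigenvalue $\lambda$. System (4) reads $\phi_n'=J_n(\phi_{n-1}-\phi_n)$.

Regard $R$ and $S$ as functions of $\phi=(X,Y)$. Each has the form $Xg(\theta)$ with $\theta=Y/X=r^2$ and $g'/g=1/(\theta-\beta(\theta))$. Here $\beta=rm$ for $R$, and $\beta=rM=h/m$ for $S$. Differentiating gives
$$g''/g=\beta'/(\theta-\beta)^2.$$
By (6), $R$ is convex and $S$ is concave on the convex cone $\phi(\Omega)$.

The gradient $(g-\theta g',\,g')$ annihilates $(1,\beta)$. Hence $\nabla R\,J=\lambda\nabla R$ and $\nabla S\,J=\Lambda\nabla S$. It follows that
$$R_n'\le\lambda_n(R_{n-1}-R_n),\qquad S_n'\ge\Lambda_n(S_{n-1}-S_n),\qquad n\ge1.\tag{14}$$
For $n=1$ these hold with equality, by Euler's identity. Also $R_n(0)=S_n(0)=1$ for $n\ge1$. By induction on $n$, $R_n\le1$.

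On $(0,y_1)$ the profile moves in the direction $(1,M)$ and has $\lambda=y$. On $(y_2,y_3)$ it moves in the direction $(1,m)$ and has $\Lambda=y$. Elsewhere it is constant. By (13), almost everywhere,
$$\phi(\bar z)'=yA\bar z',\qquad\text{equivalently}\qquad f(\bar u)'=y\bar u'.\tag{15}$$
Integration by parts gives $\int_0^\infty(\bar u-u^\circ)\,dy=-f(u^\circ)$. The error of a Riemann sum is bounded by the total variation, so (9) yields
$$\Big|\sum_{n\ge1}\big(u_n(s)-\bar u(n/s)\big)\Big|\le K.\tag{16}$$

*Step 2. Three comparisons.* Let $F(y)=S(\bar z(y))$. For every $z\in\Omega$ we claim the following.

(a) $\lambda(z)\ge y_1\sqrt{R(z)}$.

(b) Let $y\in(y_2,y_3]$ and $R(z)\le1$. If $S(z)=F(y)$, then $\Lambda(z)\le y$. If $S(z)\ge F(y)$, then $b(z)\ge\bar b(y)$.

(c) If $y>0$ and $R(z)\le R(\bar z(y))$, then $a(z)\le\bar a(y)+|b(z)-\bar b(y)|/(r_1-1)$.

For (a), follow the level curve of $R$ from $z$ to the ray $r=r_1$. By Lemma 2(i), $\lambda$ does not increase. At the endpoint, $q=q^*\sqrt{R(z)}$ and $\lambda=y_1\sqrt{R(z)}$.

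For (b), suppose first that $S(z)=F(y)$. Then $z$ and $\bar z(y)$ lie on one level curve of $S$. The ratio $R/S$ is a strictly increasing function of $r$, so $r(z)\le r(\bar z(y))$. Lemma 2(ii) gives $q\le\bar q(y)$ and $\Lambda(z)\le y$. Along the curve $db/dq=r_1-M<0$, so $b(z)\ge\bar b(y)$. If $S(z)>F(y)$, multiply $z$ by a scalar below one to obtain equality. This lowers both $R$ and $b$.

For (c), the derivative of $R$ in a direction $(\Delta q,\Delta e)$ is a positive multiple of
$$\Delta e-m\Delta q=\frac{(r_1-m)\Delta a-(m-r_0)\Delta b}{r_1-r_0}.$$
We have $r_1-m>r_1-1$ and $|m-r_0|<1$. If (c) failed, $R$ would increase strictly along the segment from $\bar z(y)$ to $z$, a contradiction.

*Step 3. An upper bound on $R_n$.* Let $\xi_0=0$ and $\xi_n=1+(1+\xi_{n-1}^2)^{1/2}$. Then $\xi_n^2-\xi_{n-1}^2=2\xi_n$, and induction gives $n+1\le\xi_n\le n+1+\frac12\ln n$ for $n\ge1$.

Put $U_n(s)=(\xi_n/(y_1s))^2$, and suppose $R_{n-1}\le U_{n-1}$. At any time with $R_n>U_n$, (14) and Step 2(a) give
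$$R_n'\le y_1\sqrt{U_n}\,(U_{n-1}-U_n)=U_n'.$$
Since $U_n(0+)=\infty$, it follows that $R_n\le U_n$. Because $R(\bar z(y))=\min\{1,(y/y_1)^2\}$, we conclude that
$$R_n(s)\le R(\bar z(\xi_n/s)).\tag{17}$$

*Step 4. Rounding the corners of $F$.* Extend $F$ to $\mathbb R$, so that $F=0$ for $y\le y_2$ and $F=1$ for $y\ge y_3$. On $[y_2,y_3]$ we have $F=S/R$, and the ratio $r(y)$ is analytic with $r'<0$. Hence
$$\frac{F'}F=|r'|\Big(\frac2{M-r}+\frac2{r-m}\Big).$$
By (6), $M-r$ has a simple zero at $r_1$. Thus $(y-y_2)F'/F$ extends to a positive analytic function on $[y_2,y_3]$. So for some $L\ge1$,
$$F\le L(y-y_2)F',\qquad|F''|\le\frac{LF'}{y-y_2}\qquad\text{on }(y_2,y_3].$$
Let $y_c=(y_2+y_3)/2$. On $[y_c,y_3]$, the derivative $F'$ is bounded above and below by positive constants.

We claim that there is a constant $\kappa$ with the following property. For every $0<\varepsilon\le(y_3-y_2)/(2\kappa)$ there is a $C^1$ function $F_\varepsilon<1$ on $\mathbb R$, with $F_\varepsilon'>0$, such that

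(F1) $F_\varepsilon\le F$, with equality on $[y_2+\kappa\varepsilon,\ y_3-\kappa\varepsilon]$;

(F2) $\exp(y/\varepsilon)F_\varepsilon'(y)$ is nondecreasing;

(F3) $1-F_\varepsilon(y)\le K\varepsilon\exp((y_3-y)/\varepsilon)$ for $y\ge y_c$.

Choose $N\ge L$ with $\exp N>1+2LN$, take $\kappa\ge2N$, and put $y_-=y_2+2N\varepsilon$. The function $G=F+\varepsilon F'$ is nondecreasing on $[y_2+N\varepsilon,y_3]$, and $G(y_3)>1$. If $\kappa$ is large enough, the bounds on $F'$ give $G(y_3-\kappa\varepsilon)<1$. So $G(y_+)=1$ for some $y_+\in(y_3-\kappa\varepsilon,y_3)$. Set $F_\varepsilon=F$ on $[y_-,y_+]$, and for $w\ge0$ set
$$F_\varepsilon(y_--w)=F(y_-)-\varepsilon F'(y_-)\,[\exp(w/\varepsilon)-1],\qquad F_\varepsilon(y_++w)=1-\varepsilon F'(y_+)\exp(-w/\varepsilon).$$

Then $\tilde G=F_\varepsilon+\varepsilon F_\varepsilon'$ is continuous, equals $G$ on $[y_-,y_+]$, and is constant on each side of that interval. It is thus nondecreasing, which is (F2). Next,
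$$\varepsilon\,[\exp(y/\varepsilon)(F_\varepsilon-F)]'=\exp(y/\varepsilon)(\tilde G-G).$$
The right side is nonnegative on $[y_2+N\varepsilon,y_-]$ and nonpositive on $[y_+,y_3]$. So $F_\varepsilon\le F$ on both intervals. Further to the left,
$$F_\varepsilon\le F_\varepsilon(y_2+N\varepsilon)\le\varepsilon F'(y_-)(2LN+1-\exp N)<0.$$
This proves (F1). Property (F3) follows from the explicit formula when $y\ge y_+$, and from $1-F(y)\le K(y_3-y)$ when $y_c\le y\le y_+$.

*Step 5. A lower bound on $S_n$.* Fix such an $\varepsilon$, and let
$$\sigma=s+\frac1\varepsilon,\qquad Y_n(s)=\frac{n-(3y_3/\varepsilon)\ln(1+\varepsilon s)}{\sigma}.$$
We show by induction on $n$ that
$$S_n(s)\ge F_\varepsilon(Y_n(s))\qquad\text{for all }s\ge0.\tag{18}$$
For $n=0$ this follows from $Y_0\le0$ and (F1). For $n\ge1$ the inequality is strict at $s=0$. Suppose there is a first time of equality.

At that time $0<S_n<1$, so $S_n=F(y)$ for some $y\in(y_2,y_3)$. By (F1), $y\le Y_n$. Step 2(b) gives $\Lambda_n\le\min\{Y_n,y_3\}$. By (F2) and $\varepsilon\sigma\ge1$,
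$$F_\varepsilon(Y_n)-F_\varepsilon(Y_{n-1})\le\frac{F_\varepsilon'(Y_n)}\sigma\exp\frac1{\varepsilon\sigma}\le\frac{F_\varepsilon'(Y_n)}\sigma\Big(1+\frac2{\varepsilon\sigma}\Big).$$
Now (14) and the induction hypothesis imply
$$S_n'\ge-\frac{F_\varepsilon'(Y_n)}\sigma\Big(Y_n+\frac{2y_3}{\varepsilon\sigma}\Big)>-\frac{F_\varepsilon'(Y_n)}\sigma\Big(Y_n+\frac{3y_3}{\varepsilon\sigma}\Big)=\frac d{ds}F_\varepsilon(Y_n).$$
This is impossible at a first time of equality, so (18) holds.

*Step 6. The shortfall in $b$.* Fix a large $s$. Put $\omega=\sqrt{(\ln s)/s}$, $y=n/s$, and $\Delta_n=(\bar b(y)-b_n(s))^+$. Since (18) holds for every admissible $\varepsilon$, we may choose $\varepsilon$ separately for each $n$. For all such $\varepsilon$,
$$0\le y-Y_n\le\frac{y+K\ln s}{\varepsilon s}.\tag{19}$$
Let $K_1$ be a large constant. We distinguish three ranges.

*Middle range.* Suppose $\delta=\min\{y-y_2,\ y_3-y\}\ge K_1\omega$. Take $\varepsilon=\delta/(2\kappa)$. By (19), $y-Y_n\le K\omega^2/\delta$ with $K$ independent of $K_1$. Fix $K_1$ so large that this is at most $\delta/2$. Then (F1) and (18) give $S_n\ge F(Y_n)$, and Step 2(b) gives $b_n\ge\bar b(Y_n)$. Hence $\Delta_n\le K(\ln s)/(s\delta)$. Here $s\delta\ge1$ is the distance from $n$ to $\{y_2s,y_3s\}$, so these terms sum to at most $K\ln^2s$.

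*Lower range.* Suppose $y<y_2+K_1\omega$. Then $\Delta_n\le\bar b(y)\le K(y-y_2)^+$. These terms sum to at most $K\omega^2s=K\ln s$.

*Upper range.* Suppose $y>y_3-K_1\omega$. Take $\varepsilon=\omega$. By (19),
$$Y_n\ge y_3-K\omega+\tfrac12(y-y_3)^+\ge y_c.$$
By (18) and (F3), $S_n\ge1-K\omega\exp(-(y-y_3)^+/(2\omega))$. Since $F'$ is bounded below on $[y_c,y_3]$, Step 2(b) gives $\Delta_n\le K\omega\exp(-(y-y_3)^+/(2\omega))$. These terms also sum to at most $K\omega^2s$.

Altogether, $\sum_n\Delta_n\le K\ln^2s$.

*Step 7. Parts (i) and (ii).* Since $|w|=w+2(-w)^+$, (16) and Step 6 give $\sum_n|b_n-\bar b(n/s)|\le K\ln^2s$. By (17) and Step 2(c),
$$(a_n-\bar a(n/s))^+\le K|b_n-\bar b(n/s)|+K|\bar u(\xi_n/s)-\bar u(n/s)|.$$
The last term vanishes for $n\ge y_3s$ and is at most $K(\ln s)/s$ otherwise. Summing and using (16) again, we obtain
$$\sum_{n\ge1}|u_n(s)-\bar u(n/s)|\le K\ln^2s.\tag{20}$$
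Prices are affine in $u$, so (i) follows.

By (11) and (15), $H(\bar z)'+y\,\hat\mu(\bar z)'=0$. Hence
$$v(0)=H(0),\qquad v'(y)=\hat\mu(\bar z(y)).\tag{21}$$
Comparing the sum in (12) with the integral of (21), and using (20), gives (ii).

*Step 8. Part (iii).* Since $\nabla_\nu\psi=f$, we have $dQ=\nu\cdot df$. By (15), $Q(\bar u)'=y\,\eta(\bar u)'$ on each piece of the profile. On $(0,y_2)$ this holds with the $b$ terms absent. The function $\eta(\bar u)$ is absolutely continuous, because its derivative has only logarithmic singularities, at $0$ and $y_2$. Integration by parts gives
$$\int_0^\infty(\eta(\bar u)-\eta(u^\circ))\,dy=-Q(u^\circ).$$
Together with (10), this yields
$$\int_0^sD\le K+\sum_{n\ge1}\big[\eta(\bar u(n/s))-\eta(u_n(s))\big].$$

For $x\ge0$, bounded $\bar x\ge0$, and large $s$,
$$j(\bar x)-j(x)\le|x-\bar x|\ln s+\frac{1+\ln s}s\,\mathbf 1\{\bar x<1/s\}.$$
If $\bar x\ge1/s$, this follows from the tangent to $j$ at $\bar x$. Otherwise it follows from $j(\bar x)\le0$ and the tangent at $1/s$. For the components of $\bar u(n/s)$, the indicator vanishes when $n\ge y_3s$. So (20) gives
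$$\int_0^sD\le K\ln^3s.\tag{22}$$

Let $w_n=u_n(s)-\bar u(n/s)$, so that $w_0=0$, and let $W(s)=\sup_n|w_n|$. Telescoping $|w_n|^2$ and applying the Cauchy–Schwarz inequality gives
$$W^4\le4\sum_n|w_n|^2\sum_n|w_n-w_{n-1}|^2\le4W\sum_n|w_n|\sum_n|w_n-w_{n-1}|^2.$$
The last sum is at most $K(D(s)+1/s)$. By (20), $W(s)^3\le K(D(s)+1/s)\ln^2s$ for large $s$. Since $W$ is bounded on bounded intervals, (22) gives $\int_0^sW^3\le K\ln^5s$. This is (iii). $\square$

**Proof of Corollary 1.** By (21), $\bar V_i(s,x)=s\,v_i(x/s)$ is continuously differentiable for $s>0$, with $\partial_x\bar V_i=\hat\mu_i(\bar z)$ and $\partial_s\bar V_i=H_i(\bar z)$. Suppose firm $i$ deviates unilaterally. While $x>0$, Lemma 1 gives
$$p_id_i-d_1\,\partial_x\bar V_i\le\partial_s\bar V_i.$$
At $x=0$ the same inequality holds, because the owner earns nothing and the partner earns at most $\pi_0$. So accumulated revenue plus $\bar V_i$ is nonincreasing in time, and it is constant if the firm does not deviate. Since $v_i$ is bounded, $\bar V_i\to0$ as $s\to0$. The claim follows. $\square$

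**Proof of Proposition 3.** After a change of time, the $k$th game is the game (2) with horizon $kT$. The revenue claim thus follows from Proposition 2(ii) and the Lipschitz continuity of $v_i$.

Let $X^k=N^k/k$, and write
$$X^k(t)=C-\int_0^t\bar q\Big(\frac{X^k(\tau)}{T-\tau}\Big)d\tau+Z^k(t).$$
The remainder $Z^k$ has three parts.

- The rounding error is at most $1/k$.
- The error in the sales rate is at most $(K/k)\int_0^{kT}W(s)\,ds$. By Hölder's inequality and Step 8 above, this is $O(k^{-1/3}\ln^{5/3}k)$.
- The compensated sales process is a martingale with second moment at most $kC$. After division by $k$, its expected supremum is $O(k^{-1/2})$, by Doob's inequality.

Hence $\mathbb E\sup|Z^k|=O(k^{-1/3}\ln^{5/3}k)$.

The function $X^k-Z^k-x$ is absolutely continuous and starts at zero. Because $\bar q$ is nondecreasing, this function cannot increase when it exceeds $\sup|Z^k|$, and it cannot decrease when it is below $-\sup|Z^k|$. Therefore $\sup|X^k-x|\le2\sup|Z^k|$.

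Finally, $\bar p$ is bounded and Lipschitz. The price error at time $t$ is therefore at most
$$KW(k(T-t))+K\big(\sup|X^k-x|/(T-t)\big)^{1/2}.$$
The expected integral of this bound tends to zero. $\square$

**Proof of Proposition 4.** Put $y=x(t)/(T-t)$ and $\tau=\ln(T/(T-t))$. Equation (8) becomes
$$dy/d\tau=y-\bar q(y).$$
The right side equals $-(r_1-1)y/2$, $y-q^*$, $(1-m)y/2$, and $y-q^\circ$ on the four pieces of the profile. It is negative on $(0,q^*)$, zero at $q^*$, and positive on $(q^*,\infty)$. This gives (ii) and (iv).

If $C/T<q^*$, then $y$ enters $(0,y_1]$ at a finite value of $\tau$, and prices are constant until then. Afterwards $\dot x=-\frac12(1+r_1)x/(T-t)$, which gives the power law. Both $e=r_1q$ and $e-q=(r_1-1)q$ decrease strictly to zero. By (3), this proves (i).

If $q^*<C/T<y_3$, then $y$ reaches $y_3$ at a finite value of $\tau$, that is, at a time $t_3<T$. On $[y_2,y_3]$, $\bar q$ increases strictly and $de/dq=m\in(0,1)$. By (3), $\hat p_1$, $\hat p_2$, $\hat\mu_1$, and $\hat\mu_2$ all decrease strictly there. The shadow prices vanish at $y_3$, so they are positive on $[y_1,y_3)$. At time $t_3$ the stock is $y_3(T-t_3)$, of which $q^\circ(T-t_3)$ is sold. This proves (iii).

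On $[0,y_1]$ the shadow prices are affine in $y$ and positive at both ends. By (21), $v_i$ increases strictly on $[0,y_3]$, and $v_i(y_3)=H_i(z^\circ)=p_i^\circ d_i(p^\circ)$.

The monotonicity found above also gives $\bar p_1\ge p_1^\circ$ and $\bar p_2\ge\min\{\alpha_2/2,\ p_2^\circ\}$. These bounds are positive, because $p_i^\circ=d_i(p^\circ)>0$.

Last, $m>0$ and (7) imply $q^*/q^\circ<r^\circ/r_1<2/\sqrt h=2\sqrt{1-\gamma^2}$. $\square$
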